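# LIMITS OF HIGH-FREQUENCY NOISE ATTENUATION IN ROBUST STABILIZATION BY LINEAR TIME-INVARIANT CONTROLLERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far high-frequency measurement noise can be attenuated by one linear time-invariant controller that stabilizes a compact set of minimum phase plants. The plants have common degrees and positive gains, and one of them has a pole in the open right half-plane. For two plants, the noise gain above a sufficiently large frequency $\Omega$ can be made arbitrarily small. For three or more plants it is at least $e^{-K(1+\Omega)}$, whatever the order and the stability margins of the controller. If the set of coefficients is also convex, the infimum of the gain is $e^{-\pi\tau\Omega/2+o(\Omega)}$, where $\tau$ is the supremum of the known input delays under which the set can be stabilized. In this case no tuning of the algorithm of Furtat and Nekhoroshikh gives, asymptotically, more than 25.7% of the optimal attenuation in decibels.

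## 1. INTRODUCTION

A controller for an uncertain unstable plant must react quickly, and a quick controller passes measurement noise to the plant. This conflict is known as the cost of feedback (Horowitz, 1963).

Observers with reduced sensitivity to high-frequency noise were designed in (Astolfi and Marconi, 2015; Astolfi et al., 2021). In (Furtat and Nekhoroshikh, 2016) a cascade of $r$ first-order filters was combined with finite differences, with the aim of treating noise and uncertainty independently. The cascade attenuates noise of frequency $\omega$ by a factor of order $\omega^{-r}$. These works give achievable bounds only. Optimal bounds are known for differentiation when the noise is restricted in amplitude alone (Seeber and Haimovich, 2026).

The integral relations of (Bode, 1945; Freudenberg and Looze, 1985) link attenuation with phase lag and with unstable poles. However, they bound the noise gain from below only if the closed-loop gain at the other frequencies is restricted. For an interval of plant gains, the conformal mapping of (Khargonekar and Tannenbaum, 1985) supplies such a restriction. For three plants, stabilizability has been related to functions omitting the values 0 and 1 (Blondel, 1994; Eremenko, 2012). For convex sets, the stabilizing controllers were parameterized in (Rantzer and Megretski, 1994), and the dual problem was studied in (Ghulchak and Rantzer, 2002).

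We use these ideas to estimate the best noise gain of linear time-invariant (LTI) controllers when nothing but robust stability is required. For compact sets of minimum phase plants with an exponentially unstable member, we show that

1) two plants impose no limit on attenuation at high frequencies, while any three plants impose an exponential limit;

2) for convex sets of at least three plants, the optimal exponent is $\pi\tau/2$;

3) for the same sets, the exponent of the algorithm of (Furtat and Nekhoroshikh, 2016) is at most $0.403\,\tau$.

Section 2 formulates the problem, and Section 3 constructs the filter. The lower bound and its dependence on the controller order are obtained in Section 4. Section 5 determines the exponent. Sections 6 and 7 contain examples and conclusions.

## 2. PROBLEM STATEMENT

The plant is

$$Q(p)z(t)=kR(p)u(t)+f(t),\qquad y(t)=z(t)+w(t),\qquad p=d/dt. \tag{1}$$

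Here $Q$ and $R$ are real monic polynomials of degrees $n$ and $m$, $\gamma=n-m\ge1$, $R$ is Hurwitz and $k>0$. The vector $\xi$ of coefficients of $(Q,kR)$ lies in a compact set $\Xi$. Independent intervals for $k$ and for the coefficients of $Q$ and $R$ give a convex $\Xi$. Plants are counted as distinct when their transfer functions $kR/Q$ differ.

Let $\Pi_\eta=\{\operatorname{Re}s\ge\eta\}\cup\{\infty\}$ and $\Pi=\Pi_0$. Let $\mathcal A$ be the algebra of functions that are continuous on $\Pi$, holomorphic inside and real on the real axis. Let $\mathcal A_0$ consist of those vanishing at $\infty$. Put

$$q_\xi=\frac{Q}{(s+1)^n},\qquad b_\xi=\frac{kR}{(s+1)^m},\qquad H_\xi=\frac{q_\xi}{b_\xi}.$$

The functions $H_\xi$ form a compact subset of $\mathcal A$, and $H_\xi(\infty)=1/k$.

A *controller* is a pair $(X,V)\in\mathcal A\times\mathcal A_0$, acting as $u=-Cy$ with $C=(s+1)^\gamma V/X$. It *stabilizes* $\Xi$ if

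$$\Phi_\xi=XH_\xi+V\ne0\quad\text{on }\Pi\text{ for all }\xi\in\Xi. \tag{2}$$

The definition covers all finite-dimensional LTI controllers. It also covers the algorithm of (Furtat and Nekhoroshikh, 2016), which has the form

$$C=\frac DG,\qquad D(s)=\sum_{j=0}^{\gamma-1}c_je^{-jhs},\qquad G(s)=\prod_{j=1}^r(1+\sigma_js),\qquad h,\sigma_j>0. \tag{3}$$

The transfer function from $w$ to $-z$ is $T_\xi=V/\Phi_\xi$. The problem is to estimate the best *noise gain*

$$\nu(\Omega)=\inf_{(X,V)\text{ satisfying (2)}}\ \sup_{\xi\in\Xi}\ \sup_{|\omega|\ge\Omega}|T_\xi(i\omega)|. \tag{4}$$

This is the best steady-state accuracy of $z$ for $f=0$ and noises $w=\sum A_j\sin(\omega_jt+\varphi_j)$ with $\omega_j\ge\Omega$ and $\sum|A_j|\le1$. We call $\{i\omega:|\omega|\ge\Omega\}$ the stop band. The infimum over proper rational controllers of order at most $r$ is denoted by $\nu_r$. The infimum over controllers (3), with all of $r,h,c_j,\sigma_j$ free, is denoted by $\nu_F$.

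Let $\tau$ be the supremum of those $\theta\ge0$ for which some controller $(X,e^{-\theta s}V)$ with $V\in\mathcal A_0$ stabilizes $\Xi$. The delay $\theta$ is known to the designer, so $\tau$ differs from the delay margin of (Middleton and Miller, 2007). Let $\tau_\eta$ be the same quantity with $\Pi$ replaced by $\Pi_\eta$. Equivalently, it is the value of $\tau$ for the shifted plants $kR(s+\eta)/Q(s+\eta)$. It is nondecreasing in $\eta$, and we put $\tau_+=\lim_{\eta\downarrow0}\tau_\eta$.

Below, $K$ denotes sufficiently large constants that may change from line to line. They do not depend on $\Omega$ or on the controller being estimated.

We have $\tau>0$. Indeed, $X=1$, $V=K/(s+1)$ satisfies (2), because $\operatorname{Re}H_\xi>0$ outside a fixed disc and $|V|>|H_\xi|$ inside it. Moreover, $e^{-\theta s}V\to V$ uniformly as $\theta\to0$.

Rational functions are dense in $\mathcal A$, and those of order $O(s^{-\gamma-1})$ are dense in $\mathcal A_0$. Thus $\nu$ and $\tau$ do not change if only strictly proper rational $C$ are allowed.

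## 3. DESIGN OF THE FILTER

Let $B_l$ be the Butterworth polynomial. It is Hurwitz and satisfies $|B_l(iy)|^2=1+y^{2l}$, $B_l(0)=1$ and $B_l'(0)=1/\sin(\pi/2l)$. Introduce the cascade

$$W(s)=S(s/\Omega)^{\lceil\theta\Omega/d\rceil},\qquad S(z)=\frac{B_l(z)}{B_l(cz)},\qquad c=1+l^{-1/2},\qquad d=-S'(0). \tag{5}$$

*Theorem 1.* Let $0<\theta<\tau$ and $0<a<\pi/2$. There exist $l$ and a rational controller $(X,V)$, independent of $\Omega$, such that for all large $\Omega$ the controller $(X,VW)$ stabilizes $\Xi$ with noise gain at most $Ke^{-a\theta\Omega}$. The $H_\infty$ norms from $w$ and $f$ to $z$ are bounded uniformly in $\Omega$ and $\xi$.

*Proof of Theorem 1.* We have $S(0)=1$, $|S|\le1$ on $\Pi$, and $|S(iy)|$ decreases in $|y|$. As $l\to\infty$,

$$-\ln|S(i)|=\frac12\ln\frac{1+c^{2l}}2\sim\sqrt l,\qquad d=\frac{c-1}{\sin(\pi/2l)}\sim\frac2\pi\sqrt l .$$

Fix $l$ with $-\ln|S(i)|\ge ad$. Then $|W|\le e^{-a\theta\Omega}$ on the stop band.

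Choose rational $X,V$ such that $(X,e^{-\theta s}V)$ stabilizes $\Xi$. As $\Omega\to\infty$, $W\to e^{-\theta s}$ uniformly on bounded subsets of $\Pi$. Since $|W|\le1$ and $V(\infty)=0$, we get $VW\to e^{-\theta s}V$ uniformly on $\Pi$. Hence $|XH_\xi+VW|\ge1/K$ for large $\Omega$, which gives all the assertions. Theorem 1 is proved.

For the first-order section $S(z)=1/(1+dz)$ used in (3), the same proof gives

$$a=\kappa:=\max_{d>0}\frac{\ln(1+d^2)}{2d}=0.4023\ldots \tag{6}$$

## 4. LOWER BOUND OF THE NOISE GAIN

*Assumption 1.* For some $\xi\in\Xi$, the polynomial $Q$ has a root with positive real part.

*Assumption 2.* The set $\Xi$ contains at least three distinct plants.

*Theorem 2.* If $\Xi$ contains at most two distinct plants, then $\nu(\Omega)=0$ for all large $\Omega$. Under Assumptions 1 and 2, $\nu(\Omega)\ge e^{-K(1+\Omega)}$ for all $\Omega>0$.

Under Assumptions 1 and 2, fix three distinct functions $H_1,H_2,H_3$ of the family, with $H_1(s_*)=0$ and $\operatorname{Re}s_*>0$. Dividing a stabilizing pair by $\Phi_1$, we normalize it so that

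$$XH_1+T=1,\qquad T:=V=T_1,\qquad T(s_*)=1. \tag{7}$$

Let $\mathcal Z$ be the finite set of zeros and poles in $\mathbb C$ of all $H_i$ and $H_i-H_j$, $i\ne j$. Choose $\rho\ge2$ with $\mathcal Z\subset\{|s|<\rho\}$, and put

$$\mathcal D=\{\operatorname{Re}s\ge0,\ |s|\ge\rho\},\qquad \Delta=\{|s-5\rho|\le\rho\}.$$

No bound on $T$ is available in advance. The next lemma replaces $T$ by a bounded function.

*Lemma 1.* There exist $K_0\ge1$ and $c_0\in(0,1)$ with the following property. For every stabilizing controller there is a function $\chi$, continuous on $\mathcal D$ and holomorphic inside, such that $|\chi|\le1$ and

(a) $|\chi|\le K_0|T|$ on every unbounded connected subset of $\mathcal D$ on which $|T|<1/K_0$;

(b) $|T(s)|\le|s|^{K_0}|\chi(s)|$ wherever the right-hand side is at most 1;

(c) $\max_\Delta|\chi|\ge c_0$.

We use Schottky's theorem in the following form (Ahlfors, 1973). If $F$ is holomorphic in a disc with centre $s_0$ and omits 0 and 1, then in the concentric disc of half the radius

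$$\ln(2+|F|)\le K\ln(2+|F(s_0)|), \tag{8}$$

with an absolute constant $K$.

*Proof of Lemma 1.* By (7), $\Phi_j=1+(H_j-H_1)X=(H_j-(H_j-H_1)T)/H_1$. Introduce the cross-ratio

$$g=\frac{H_3-H_1}{H_3-H_2}\,\Phi_2,\qquad\text{so that}\qquad g-1=\frac{H_2-H_1}{H_3-H_2}\,\Phi_3 .$$

By (2), $g$ omits 0 and 1 on $\{\operatorname{Re}s\ge0\}\setminus\mathcal Z$. Also $g=g_0+g_1T$, where $g_0$, $g_0-1$ and $g_1$ are fixed rational functions whose finite zeros and poles lie in $\mathcal Z$. They satisfy

$$\frac{g_1}{g_0}=\frac{H_1-H_2}{H_2},\qquad\frac{g_1}{g_0-1}=\frac{H_1-H_3}{H_3}.$$

Put $\delta=\min(|g_0|,|g_0-1|)$. On $\mathcal D$ we then have $|g-g_0|\le K_1\delta|T|$ and $|g_0'|\le K_1\delta/|s|$, with a fixed $K_1$.

Let $\lambda$ be a universal covering map from the unit disc onto $\mathbb C\setminus\{0,1\}$. Since $\mathcal D$ is simply connected, $g_0=\lambda\circ\phi_0$ on $\mathcal D$ for a fixed lift $\phi_0$. Let $\ell_s$ be the branch of $\lambda^{-1}$ on the disc $|\zeta-g_0(s)|<\delta(s)$ that equals $\phi_0(s)$ at the centre.

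On the set $\{|T|<1/K_1\}\cap\mathcal D$, the function $\ell_s(g(s))$ is a continuous lift of $g$. This set has exactly one unbounded component, because $T(\infty)=0$. Let $\phi$ be the lift of $g$ on all of $\mathcal D$ that agrees with $\ell_s(g(s))$ on that component. Put $\chi=(\phi-\phi_0)/2$. Then $|\chi|\le1$, and the Schwarz lemma for $\ell_s$ gives (a).

The Schwarz–Pick lemma for $\ell_s$ gives $|\phi_0'|/(1-|\phi_0|^2)\le K_1/|s|$. Integrating along rays from the arc $|s|=\rho$, we get $1-|\phi_0(s)|\ge|s|^{-K_2}$. Apply (8) to $\lambda$ in the disc of radius $|s|^{-K_2}$ about $\phi_0(s)$. In the disc of half that radius, $|\lambda-g_0(s)|\le|s|^K$. By the Schwarz lemma, $|g-g_0|\le|s|^K|\chi|$ whenever $4|\chi|\le|s|^{-K_2}$. Since $|g_1|\ge|s|^{-K}$, (b) follows.

If (c) fails, then $\chi\to0$ on $\Delta$ along a sequence of controllers. By (b), $g\to g_0$ on $\Delta$. Functions omitting 0 and 1 form a normal family by Montel's theorem, so $g\to g_0$ locally uniformly in $\{\operatorname{Re}s>0\}\setminus\mathcal Z$. Thus $T\to0$ on a small circle about $s_*$, which contradicts $T(s_*)=1$. Lemma 1 is proved.

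*Proof of Theorem 2.* 1) Let the plants be $H_1$ and $H_2$, possibly equal. For large $\Omega$, $\operatorname{Re}(H_2/H_1)>0$ on the stop band, including $\infty$. The function $F_0=\ln(H_2/H_1)/(H_2-H_1)$, understood as $1/H_1$ where $H_1=H_2$, is continuous there.

In the variable $(s-1)/(s+1)$ the stop band is a proper arc of the unit circle. By Mergelyan's theorem, there are $F\in\mathcal A$ converging to $F_0$ uniformly on this arc. Adding constants, we arrange that $F(\infty)=F_0(\infty)$. Put

$$X=\sum_{j\ge1}\frac{(H_2-H_1)^{j-1}F^j}{j!},\qquad V=1-XH_1 .$$

Then $V\in\mathcal A_0$, $\Phi_1=1$ and $\Phi_2=e^{(H_2-H_1)F}$, so (2) holds. On the stop band, $X\to1/H_1$, $V\to0$ and $\Phi_2\to H_2/H_1$ uniformly. Hence $\nu(\Omega)=0$.

2) Let Assumptions 1 and 2 hold, and let $\Omega\ge4\rho$. Suppose that $|T|\le e^{-\pi\theta\Omega/2}<1/K_0$ on the stop band.

Put $\vartheta(s)=\operatorname{Re}\arctan(s/\Omega)$. Then $\pi-2\vartheta(s)$ is the angle under which the segment $[-i\Omega,i\Omega]$ is seen from $s$. Thus, apart from the endpoints, $\vartheta=0$ on this segment and $\vartheta=\pi/2$ on the stop band. Also

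$$\vartheta(s)\ge\arctan(\operatorname{Re}s/\Omega),\qquad \vartheta(s)\ge\pi/4\ \text{ for }|s|>\Omega. \tag{9}$$

On $|s|=\rho$ we have $\Omega\vartheta\le2\rho$. Apply the Phragmén–Lindelöf principle in $\mathcal D$ to the bounded function $\chi e^{\theta\Omega\arctan(s/\Omega)}$. Using (a) on the stop band, we get

$$|\chi(s)|\le K_0e^{2\theta\rho-\theta\Omega\vartheta(s)}. \tag{10}$$

On $\Delta$, (9) gives $\Omega\vartheta\ge\pi\rho$. By (c), $c_0\le K_0e^{-\theta\rho}$, so $\theta\le K$. Hence $\nu(\Omega)\ge\min(1/K_0,e^{-K\Omega})$. The case $\Omega<4\rho$ follows because $\nu$ is nonincreasing. Theorem 2 is proved.

Applying Theorems 1 and 2 to the plants shifted by $\eta<\operatorname{Re}s_*$, we obtain $0<\tau\le\tau_+<\infty$ under Assumptions 1 and 2.

The next result shows that first-order cascades are optimal to leading order when $r\to\infty$ and $r=o(\Omega)$. It also shows that exponential attenuation requires an order at least proportional to $\Omega$, as in (5).

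*Theorem 3.* Under Assumptions 1 and 2 there exist $r_0$ and $K$ such that, for all large $\Omega$ and all $r_0<r\le\Omega$,

$$\left|\ln\frac1{\nu_r(\Omega)}-r\ln\frac\Omega r\right|\le K(r+\ln\Omega). \tag{11}$$

*Proof of Theorem 3.* Fix a strictly proper rational stabilizing controller, and let $r_0$ be its order. Multiply it by $W=(1+\theta s/j)^{-j}$, where $j=r-r_0$. Since $|1-W|\le\min(2,\theta|s|)$ on $\Pi$, a small fixed $\theta$ gives $|\Phi_\xi|\ge1/K$ for all $j$. The noise gain is at most $K(j/(\theta\Omega))^j$, which proves one half of (11).

Conversely, consider a controller of order at most $r$ with noise gain $\varepsilon$. Then $T$ has at most $n+r$ poles, all in $\operatorname{Re}s<0$. Put $x=\max(r,6\rho)\le\Omega$ and $M=\sup_{\Pi_x}|T|$.

The map $s=2\Omega\zeta/(1-\zeta^2)$ takes the unit disc conformally onto the complement of the stop band, and

$$\operatorname{Re}s=2\Omega\operatorname{Re}\zeta\,\frac{1-|\zeta|^2}{|1-\zeta^2|^2}.$$

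The last fraction is at most $4/3$ when $|\operatorname{Re}\zeta|\le1/2$. Hence $\operatorname{Re}s\ge x$ implies $\operatorname{Re}\zeta\ge x/(3\Omega)$. The poles of $T$ correspond to points $\zeta_j$ with $\operatorname{Re}\zeta_j<0$. By the maximum principle,

$$|T|\le\varepsilon\prod_j\left|\frac{1-\bar\zeta_j\zeta}{\zeta-\zeta_j}\right|,\qquad\text{so}\qquad M\le\varepsilon(6\Omega/x)^{n+r}.$$

If $M<1/K_0$, then (a), (c) and the three lines theorem in $\rho\le\operatorname{Re}s\le x$ give $c_0\le(K_0M)^{3\rho/x}$. Thus $M\ge e^{-Kx}$ in all cases, and the other half of (11) follows. Theorem 3 is proved.

## 5. OPTIMAL EXPONENT OF ATTENUATION

*Theorem 4.* Under Assumptions 1 and 2,

$$\limsup_{\Omega\to\infty}\frac1\Omega\ln\frac1{\nu(\Omega)}\le\frac\pi2\tau_+,\qquad \limsup_{\Omega\to\infty}\frac1\Omega\ln\frac1{\nu_F(\Omega)}\le\kappa\tau_+ . \tag{12}$$

*Proof of Theorem 4.* Fix $a>0$. Let $\Omega\to\infty$ along a sequence for which there are stabilizing controllers, normalized by (7), with noise gain at most $\varepsilon=e^{-a\Omega}$. We convert them into controllers with an exact delay. Put $x_0=\ln^2\Omega$ and $x_1=\sqrt\Omega$.

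1) *Decay of $T$.* Let $x\in\{x_0,x_1\}$. By (9), (10) and Lemma 1(b), for large $\Omega$

$$|T(s)|\le\Omega^K\exp\left(-\frac{2a}\pi\Omega\arctan\frac x\Omega\right)$$

on $\Pi_x\cap\{|s|\le2\Omega\}$ and on the whole semicircle $|s|=2\Omega$. This bound also holds on the stop band, and hence for $|s|\ge2\Omega$ by the maximum principle. Therefore

$$\sup_{\Pi_x}|T|\le e^{-(2a/\pi+o(1))x},\qquad |T(s)|\le1\ \text{ for }|s|\ge2\Omega. \tag{13}$$

2) *Stability margin away from the axis.* Fix a small $\eta>0$ such that $\mathcal Z$ has no points with $0<\operatorname{Re}s\le2\eta$. Constants may now depend on $\eta$.

Start at a point $\eta+i\omega$ with $|\omega|\le2\Omega$. Move vertically, if necessary, until $|\operatorname{Im}s|\ge\rho+1$, and then horizontally until $\operatorname{Re}s=x_0$. At the end point, $|g|\le\Omega^K$ by (13). Every point $s$ of this path is the centre of a disc of radius $\operatorname{Re}s/(\rho+1)$ in which $g$ is holomorphic and omits 0 and 1. So $O(\ln\ln\Omega)$ applications of (8) give $\ln(2+|g(\eta+i\omega)|)\le(\ln\Omega)^K$.

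Recall that $T=(g-g_0)/g_1$ and $\Phi_\xi=(1-T)H_\xi/H_1+T$. Together with (13), this yields $|\Phi_\xi|\le M:=\exp((\ln\Omega)^K)$ on the line $\operatorname{Re}s=\eta$, and hence on $\Pi_\eta$, for all $\xi$. On $\Pi_{x_0}$ the same formula gives $|\Phi_\xi|\ge1/K$.

The function $v=\ln(M/|\Phi_\xi|)$ is nonnegative and harmonic in $\operatorname{Re}s>\eta$. By Harnack's inequality, $v(x+i\omega)\le(x_0/\eta)\,v(x_0+i\omega)$ for $2\eta\le x\le x_0$. Thus

$$|\Phi_\xi|\ge\exp(-(\ln\Omega)^K)\quad\text{on }\Pi_{2\eta}\text{ for all }\xi\in\Xi. \tag{14}$$

3) *Extraction of a delay.* We claim that, for any $\theta>0$,

$$\sup_{\Pi_{x_1}}|T|\le e^{-(\theta+o(1))x_1}\quad\text{implies}\quad\theta\le\tau_+ . \tag{15}$$

We use an explicit form of a distance estimate from (Sarason, 1967). For $0<\theta'<\theta$ put

$$E(s)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=x_1}e^{\theta'\zeta}\,T(s+\zeta)\,\frac{2x_1\,d\zeta}{\zeta(2x_1-\zeta)} .$$

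For $\zeta=x_1+iy$ the kernel is the probability density $x_1/(\pi(x_1^2+y^2))$. Hence $E\in\mathcal A_0$ and $|E|\le e^{-(\theta-\theta'+o(1))\sqrt\Omega}$ on $\Pi$.

For $\operatorname{Re}s\ge1$, move the contour to $\operatorname{Re}\zeta=-\operatorname{Re}s$. The residue at zero is $T(s)$, so $|e^{\theta's}(T-E)|\le x_1\sup_\Pi|T|$. Thus $e^{\theta's}(T-E)$ is bounded in the half-plane and tends to zero along the imaginary axis. It therefore belongs to $\mathcal A_0$.

By (14), $XH_\xi+(T-E)=\Phi_\xi-E$ has no zeros in $\Pi_{2\eta}$ for large $\Omega$. Hence $\theta'\le\tau_{2\eta}$. Letting $\eta\downarrow0$ and $\theta'\uparrow\theta$ proves (15). Now (13) and (15) give $2a/\pi\le\tau_+$, which is the first inequality of (12).

4) *Controllers of the form (3).* For $\operatorname{Re}s\ge\operatorname{Re}s_0$ we have

$$|D(s)|\le K(1+|s-s_0|)^{\gamma-1}\max_{0\le y\le1}|D(s_0+iy)|, \tag{16}$$

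where $K$ depends only on $\gamma$. To see this, regard $D$ as a polynomial in $\zeta=e^{-h(s-s_0)}$, and put $\delta=\min(h,1)$. Apply Lagrange interpolation at the nodes $e^{-i\delta j/\gamma}$, $0\le j<\gamma$. Their mutual distances are at least $\delta/(2\gamma)$, and their distances from $\zeta$ are at most $\delta(3+|s-s_0|)$.

Consider $L=T/(1-T)=D/((s+1)^\gamma H_1G)$. For large $\Omega$, $|L|\le2\varepsilon$ on the stop band and $|L|\le1$ on $\Pi_{x_0}$. Using (16) with $s_0=i\Omega$ and with $s_0=x_0$, we get

$$\sup_{\Pi_{x_1}}|L|\le\frac{\Omega^K}{G(x_1)}\min\{\varepsilon|G(i\Omega+i)|,\ G(x_0+1)\}.$$

Fix $0<c<1/\kappa$ and put $t=c/\sqrt\Omega$. Bounding the minimum by the geometric mean with weights $t$ and $1-t$ gives

$$\sup_{\Pi_{x_1}}|L|\le\Omega^K\varepsilon^t\prod_{j=1}^rJ(\sigma_j),\qquad J(\sigma)=\frac{|1+i\sigma(\Omega+1)|^t\,(1+\sigma(x_0+1))^{1-t}}{1+\sigma x_1}.$$

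We show that $J(\sigma)\le1$ for all $\sigma>0$ when $\Omega$ is large. Put $y=\sigma x_1$, and choose $y_0>0$ with $\ln(1+y_0)>c\kappa y_0$. If $y\le y_0$, then (6) gives

$$\ln J\le(c\kappa+o(1))y-\ln(1+y)\le0.$$

If $y>y_0$, then

$$J\le\Omega^t\left(\frac1{1+y_0}+\frac{x_0+1}{x_1}\right)^{1-t}<1.$$

Both estimates are uniform in $\sigma$. Therefore $\sup_{\Pi_{x_1}}|T|\le\Omega^Ke^{-acx_1}$, and (15) gives $ac\le\tau_+$. Letting $c\uparrow1/\kappa$, we get $a\le\kappa\tau_+$. Theorem 4 is proved.

For convex sets, the bounds of Theorems 1 and 4 meet.

*Theorem 5.* Let Assumptions 1 and 2 hold, and let $\Xi$ be convex. Then $\tau_+=\tau$. Consequently, as $\Omega\to\infty$,

$$\nu(\Omega)=e^{-\pi\tau\Omega/2+o(\Omega)},\qquad \nu_F(\Omega)\ge\nu(\Omega)^{2\kappa/\pi+o(1)},\qquad 2\kappa/\pi<0.257. \tag{17}$$

*Proof of Theorem 5.* Suppose that $\tau<\theta'<\theta<\tau_+$. For every small $\eta>0$ there is a pair $X$, $Y=e^{-\theta s}V$, defined on $\Pi_\eta$, such that $\Psi_\xi=Xq_\xi+Yb_\xi$ has no zeros there for any $\xi$. In this proof, constants do not depend on $\eta$. Put $\Gamma=i\mathbb R\cup\{\infty\}$, $dP=d\omega/(\pi(1+\omega^2))$ and $\hat F(s)=F(s+2\eta)$.

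1) *Positivity.* We repeat the argument of (Rantzer and Megretski, 1994). Assume $X(\infty)>0$, and take the continuous arguments of $\Psi_\xi$ that vanish at $\infty$. For fixed $s$, the values $\Psi_\xi(s)$ form a compact convex set that does not contain zero. Their arguments therefore fill an interval of length less than $\pi$.

On the boundary of $\Pi_\eta$, the midpoint of this interval is a continuous odd function. Approximate it uniformly by $\operatorname{Im}F$, where $F$ is real rational without poles in $\Pi_\eta$. After multiplying $X$ and $Y$ by $e^{-F}$, we have $\operatorname{Re}\Psi_\xi>0$ on $\Pi_\eta$ for all $\xi$.

Let the index 0 refer to a fixed point of the relative interior of $\Xi$, and normalize $\hat\Psi_0(1)=1$. Since $\hat\Psi_\xi(1)$ is positive and affine in $\xi$, it is at most $K$. The growth, Smirnov and Harnack inequalities for functions with positive real part (Garnett, 1981) give

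$$|\hat\Psi_\xi(i\omega)|\le\frac{K(1+\omega^2)}\eta,\qquad\int|\hat\Psi_\xi|^{1/2}dP\le K,\qquad\hat\Psi_0(x)\ge\frac1x\quad(x\ge1). \tag{18}$$

2) *Change of variables.* By interpolation at the zeros of $q_0$, choose a stable real rational $V_0=O(s^{-2})$ such that $Y_0=e^{-\theta s}V_0$ and $X_0=(1-Y_0b_0)/q_0$ belong to $\mathcal A$.

The functions $b_0q_\xi-q_0b_\xi$ are not all identically zero. Let $d(s)$ be the product of the factors $(s-i\omega_j)/(s+1)$ and $1/(s+1)$ corresponding to their common zeros on $\Gamma$, with multiplicities. Put

$$\alpha_\xi=X_0q_\xi+Y_0b_\xi,\qquad\beta_\xi=(b_0q_\xi-q_0b_\xi)/d,\qquad Z=d\,(XY_0-YX_0).$$

Direct substitution gives

$$\Psi_\xi=\alpha_\xi\Psi_0+\beta_\xi Z,\qquad b_0\alpha_\xi-X_0d\beta_\xi=b_\xi,\qquad\alpha_\xi(\infty)=1. \tag{19}$$

Some finite collection of the $\beta_\xi$ has no common zero on $\Gamma$. Hence, for small $\eta$, the first two bounds in (18) also hold for $\hat Z$. The function $|e^{\theta s}\hat Z|^{1/2}$ is bounded and subharmonic, and the Poisson measure at $x\ge1$ is at most $x\,dP$. Thus

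$$|\hat Z(x)|\le Kx^2e^{-\theta x}\qquad(x\ge1). \tag{20}$$

The derivatives of $\alpha_\xi$ and $\beta_\xi$ are bounded by $K/(1+|s|^2)$ on $\Pi$. Since $\operatorname{Re}\hat\Psi_\xi>0$, on the imaginary axis we have

$$\operatorname{Re}(\alpha_\xi\hat\Psi_0+\beta_\xi\hat Z)\ge-e_\eta,\qquad e_\eta=\frac{K\eta\,(|\hat\Psi_0|+|\hat Z|)}{1+\omega^2}. \tag{21}$$

By (18), the functions $e_\eta$ are uniformly bounded and tend to zero in $P$-measure as $\eta\to0$.

3) *Duality.* For $F_1\in\mathcal A$ and $F_2\in\mathcal A_0$, the function $\alpha_\xi F_1+d\beta_\xi e^{-\theta's}F_2$ has the form $\tilde Xq_\xi+e^{-\theta's}\tilde Vb_\xi$ with $(\tilde X,\tilde V)\in\mathcal A\times\mathcal A_0$. Since $\theta'>\tau$, its real part cannot be positive on all of $\Gamma\times\Xi$. By the Hahn–Banach theorem, some probability measure on $\Gamma\times\Xi$ annihilates all these real parts. We may take it symmetric in $\omega$, and then it annihilates the functions themselves.

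Let $\mu$ be its marginal on $\Gamma$, and let $\xi(\omega)$ be the conditional mean of $\xi$. By convexity, $\xi(\omega)\in\Xi$. Since $\alpha_\xi$ and $\beta_\xi$ are affine in $\xi$,

$$\int\alpha_{\xi(\omega)}F_1\,d\mu=0,\qquad\int\beta_{\xi(\omega)}e^{-i\theta'\omega}\,d(i\omega)F_2\,d\mu=0. \tag{22}$$

By the F. and M. Riesz theorem (Garnett, 1981), a finite measure annihilating $\mathcal A$ has the form $U\,dP$ with $U\in\mathcal H^1$ and $U(1)=0$. Here $\mathcal H^1$ is the Hardy space in the variable $(s-1)/(s+1)$. Apply this to (22), taking $F_2=F_1/(s+1)$. By (19), $\alpha_\xi$ and $d\beta_\xi$ never vanish together, and $\alpha_\xi(\infty)\ne0$. So $\mu$ is absolutely continuous: $d\mu=v\,dP$.

The product $d(s)F_2(s)$ can be chosen equal to

$$F_1(s)\,(1+\delta s)^{-N}\prod_j\frac{s-i\omega_j}{s-i\omega_j+\delta},$$

with $N$ large and fixed. As $\delta\downarrow0$, it tends to $F_1$ boundedly and almost everywhere. Therefore

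$$U_1=\alpha_{\xi(\omega)}v,\qquad U_2=\beta_{\xi(\omega)}e^{-i\theta'\omega}v$$

are boundary values of $\mathcal H^1$ functions. These functions vanish at $s=1$, are real on the real axis and do not depend on $\eta$.

4) *Contradiction.* The function $\psi=U_1\hat\Psi_0+U_2e^{\theta's}\hat Z$ belongs to $\mathcal H^1$, and $\psi(1)=0$. By (21), $\operatorname{Re}\psi\ge-ve_\eta$ on $\Gamma$. Hence

$$\int|\operatorname{Re}\psi|\,dP\le2\int ve_\eta\,dP\to0,$$

and so $\psi(x)\to0$ for every $x\ge1$. Using (18), (20) and $|U_2(x)|\le Kx$, we obtain

$$|U_1(x)|\le Kx^4e^{-(\theta-\theta')x}\qquad(x\ge1).$$

Put $v_1(\omega)=\operatorname{Re}U_1(i\omega)$. Since $\alpha_\xi(\infty)=1$, there is $\omega_0>0$ such that $v_1\ge v/2\ge0$ for $|\omega|\ge\omega_0$. Consider

$$I_j(x)=\int\frac{\omega^{2j}v_1(\omega)}{x^2+\omega^2}\,d\omega .$$

By the Poisson formula, $I_0(x)=\pi U_1(x)/x$ decays exponentially. Suppose that $I_j$ decays exponentially. Monotone convergence on $|\omega|\ge\omega_0$ gives $\int\omega^{2j}v_1\,d\omega=\lim x^2I_j(x)=0$. Then $I_{j+1}=-x^2I_j$ also decays exponentially. Thus all even moments of $v_1$ vanish, and

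$$\int_{|\omega|>\omega_0}(\omega/\omega_0)^{2j}v_1\,d\omega\le\int_{|\omega|\le\omega_0}|v_1|\,d\omega\qquad\text{for all }j.$$

It follows that $v=0$ almost everywhere on $|\omega|>\omega_0$. A nonzero $\mathcal H^1$ function cannot vanish on a boundary set of positive measure, so $U_1=U_2=0$. By (19), $v=0$ almost everywhere. This is impossible, because $\mu$ is a probability measure.

Hence $\tau_+=\tau$, and (17) follows from Theorems 1 and 4. Theorem 5 is proved.

## 6. EXAMPLES

1) Consider the plant $(p-1)z=ku+f$, where $k$ ranges over $\{1,3\}$, $\{1,2,3\}$ or $[1,3]$. The first case is covered by Theorem 2. For the other two we follow the method of (Khargonekar and Tannenbaum, 1985).

Let $\Lambda$ be the universal covering map from the unit disc onto the sphere with the points $-1/k$ removed, normalized by $\Lambda(0)=0$ and $\Lambda'(0)>0$. It maps $(-1,1)$ bijectively onto a real arc through 0 and $\infty$. Let $\varrho$ be its pole in $(0,1)$.

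For a stabilizing controller with delay $\theta$, the function $L=e^{-\theta s}C/(s-1)$ omits the points $-1/k$. Hence $L=\Lambda\circ\phi$, where $\phi\in e^{-\theta s}\mathcal A_0$ and $|\phi|<1$. Since $L(1)=\infty$, we get $\varrho=\phi(1)\le e^{-\theta}$.

Conversely, let $\varrho<e^{-\theta}$. Take $\phi=\varrho e^{-\theta(s-1)}(1+\delta)/(1+\delta s)$ with small $\delta>0$, and put $L=\Lambda\circ\phi$. The pair $e^{-\theta s}V=L/(1+L)$, $X=(s+1)/((s-1)(1+L))$ is stabilizing. Thus $\tau=\ln(1/\varrho)$. The same calculation gives $\tau_\eta=\tau/(1-\eta)$, so $\tau_+=\tau$ in both cases.

Write $\varrho=(b-1)/(b+1)$. For the interval, the map $\sqrt{(1+3L)/(1+L)}$ gives $b=\sqrt3$. For three gains, the map $x=(1+3L)/(2+4L)$ sends the omitted points to $0,1,\infty$ and sends $L=0,\infty$ to $1/2,3/4$. Hence $b=\mathbf K(3/4)/\mathbf K(1/4)\approx1.279$, where $\mathbf K(x)$ is the complete elliptic integral of the first kind with parameter $x$.

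**Table 1.** Best noise gain for large $\Omega$ (constants are rounded)

| Values of $k$ | $\tau$ | $\nu(\Omega)$ |
|---|---|---|
| $\{1,3\}$ | not needed | $0$ |
| $\{1,2,3\}$ | $2.10$ | $e^{-3.30\,\Omega+o(\Omega)}$ |
| $[1,3]$ | $\ln(2+\sqrt3)\approx1.32$ | $e^{-2.07\,\Omega+o(\Omega)}$ |

2) Consider the example of (Furtat and Nekhoroshikh, 2016). There $kR=1$ and $n=4$, and the coefficients of $s^3,s^2,s,1$ in $Q$ lie in $[-1,0.1]$, $[-2,2]$, $[-3,3]$ and $[-1,1]$. This set is convex and satisfies both assumptions.

Take $W=e^{-\theta s}/(1+\delta s)$ with $\theta,\delta>0$ and $t=\theta+\delta=0.11$. Put

$$X=(s+1)^4(1-W)^4/s^4,\qquad e^{-\theta s}V=1-(1-W)^4 .$$

Then $\Phi_\xi=1+(Q-s^4)(1-W)^4/s^4$. Since $|1-W|\le\min(2,t|s|)$ on $\Pi$,

$$|\Phi_\xi-1|\le8t+8t^2+6t^3+t^4<1.$$

Hence $\tau\ge0.11$, and the optimal exponent is finite and exceeds $0.17$. By (17), it is at least 3.9 times the exponent attainable by any tuning of (3).

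## 7. CONCLUSION

For LTI control of minimum phase plants, noise filtering and compensation of uncertainty cannot be fully separated once the set contains three plants, one of them exponentially unstable. If the set is also convex, the best attenuation exponent is $\pi\tau/2$, and the cascade (5) comes arbitrarily close to it. First-order filters with $\gamma-1$ finite differences reach at most $0.403\,\tau$.

For nonconvex sets we have proved only that the lower and upper exponents lie between $\pi\tau/2$ and $\pi\tau_+/2$. Whether $\tau_+=\tau$ holds for all such sets is left open. The lower bounds make no assertion about time-varying or nonlinear controllers.
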